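# BEST-ARM IDENTIFICATION WITH FEW JOINT ACTIONS: A TREEWIDTH DICHOTOMY FOR FACTORED MULTI-AGENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a factored Multi-Agent Multi-Armed Bandit (MAMAB), each new joint action is a new configuration of a whole network. We ask how many distinct joint actions Best-Arm Identification (BAI) must use to come within a factor $1+\varepsilon$ of the optimal sample complexity. General sparsification arguments give a number that grows with the number of agents. We show that on a Junction Tree (JT) of bounded width, $O(1/\varepsilon)$ joint actions suffice, whatever the number of agents, their degrees and the reward gaps. A δ-PAC algorithm, JT Round-and-Stop, attains this bound. With at least six actions per agent, the rate is optimal already at width two, and its constant must grow exponentially with the width. On planar networks, $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ joint actions can be necessary, even with unlimited computation. A minor-closed class of networks therefore admits the rate $1/\varepsilon$ exactly when its treewidth is bounded, and otherwise the exponent jumps to two.

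## 1 INTRODUCTION

A factored MAMAB has $N$ agents with $K$ actions each. The team reward is a sum of $\rho$ local terms, each observed with noise (Bargiacchi et al., 2018; Vannella et al., 2023). The standard examples are wind farms and radio networks, where a joint action sets every turbine or antenna at once.

In fixed-confidence BAI, the number of rounds needed to find the best joint action is governed by a *characteristic time* $T^\star_\theta$ (Garivier and Kaufmann, 2016; Vannella et al., 2023). It is the value of an optimization problem over distributions on the $K^N$ joint actions. Anonymous (2026) solves this problem on a JT and attains its value with JT Track-and-Stop (JT-TaS). The induced width enters that work as a measure of computational cost.

JT-TaS realizes its target by drawing a fresh joint action along the tree in almost every round. On a large network it may never repeat one. An operator who must validate and deploy each configuration would prefer a short list. *How many distinct joint actions does near-optimal identification need, and does the width matter for this?*

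Two general arguments apply when the factor tables have bounded size. Carathéodory's theorem gives $O(\rho)$ joint actions. Random sampling gives $O(\varepsilon^{-2}\log\rho)$ at a loss of $1+\varepsilon$. Neither uses the graph. We show that a JT removes the dependence on network size and halves the exponent of $\varepsilon$. We also show that no minor-closed class of unbounded width allows any improvement of the exponent.

**Contributions.**

1. **JT rounding without error accumulation.** At induced width $w$, any consistent bag marginals are matched by $m$ joint actions up to $O(wK^{w+1}/m)$ in total variation. The bound does not depend on the size, depth or branching of the tree (Theorem 3).
2. **Near-optimal identification with $O(1/\varepsilon)$ joint actions.** JT Round-and-Stop (JT-RaS) is δ-PAC and asymptotically within $1+\varepsilon$ of the lower bound. At fixed $K$ and $w$, it plays $O(1/\varepsilon)$ distinct joint actions (Theorem 5).
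3. **Lower bounds and a dichotomy.** For $K\ge6$, outerplanar instances can require $\Omega(1/\varepsilon)$ joint actions, and planar ones $\Omega(\varepsilon^{-2}/\log^7(1/\varepsilon))$. These bounds cover adaptive, randomized algorithms and use no complexity assumption. They yield a dichotomy for minor-closed classes (Theorem 6 and Corollary 8).

## 2 RELATED WORK

**Factored multi-agent bandits.** Vannella et al. (2023) derive $T^\star_\theta$ and study a mean-field approximation. The closest work is Anonymous (2026), whose JT program supplies our sampling targets. Neither paper bounds the support of a near-optimal allocation. For combinatorial semi-bandits, Jourdan et al. (2021) note the Carathéodory bound and use learners whose support grows by at most one action per round. Our algorithm follows the explore-then-verify pattern of Karnin (2016) and Chen et al. (2017).

**Sparse designs and small sample spaces.** General rounding methods for experimental designs need at least as many points as parameters (Pukelsheim and Rieder, 1992; Allen-Zhu et al., 2021). Koller and Megiddo (1994) match given marginal constraints with about one point per constraint, and Schulman (1992) gives smaller spaces for uniform marginals. The sampling bound is an approximate Carathéodory theorem (Althöfer, 1994; Reis and Rothvoss, 2022). Its exponent is known to be necessary for general polytopes (Mirrokni et al., 2017). We obtain that exponent for information-optimal allocations on planar graphs.

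**Rounding on graphs.** When the JT is a path, bag marginals form a unit flow, and flow integrality gives an $O(1/m)$ rounding. That argument does not cover branching trees. Our local step counts the fractional coordinates of a polytope vertex, as in the Shapley–Folkman lemma (Starr, 1969) and Beck and Fiala (1981). The new ingredient is the invariant passed between bags. Our planar lower bound uses XOR crossovers (McColl, 1981), the small-ball method (Mendelson, 2015), and the comparison of random fields with interface costs due to Imry and Ma (1975).

## 3 PROBLEM SETTING

**Factored reward model.** The joint actions are $\mathcal A=\{0,\dots,K-1\}^N$, with $K\ge2$. Factor $e\in[\rho]$ has a nonempty scope $\mathcal S_e\subseteq[N]$ of size at most $r$ and an unknown real table $\theta_e$. The tables have $\tilde A$ entries in total. Write $a_e$ for the restriction of $a$ to $\mathcal S_e$. Playing $a$ reveals an independent $\mathcal N(\theta_e(a_e),\sigma^2)$ sample for every $e$, where $\sigma$ is known.

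The mean $\theta(a)=\sum_e\theta_e(a_e)$ has a unique maximizer $a^\star$. The gaps are $\Delta(a)=\theta(a^\star)-\theta(a)$, and the least positive one is $\Delta_{\min}$. The *primal graph* joins agents that share a scope. An algorithm is *δ-PAC*, for $\delta<1/2$, if on every instance it stops at an almost surely finite time $\tau$ and errs with probability at most δ.

**Allocations.** An allocation $\nu$ is a distribution on $\mathcal A$. Let $\nu_S$ be its marginal on $S\subseteq[N]$, and $\nu_{e,x}=\nu(a_e=x)$. The uniform allocation is $\mu^0$. With $0^{-1}=\infty$, set

$$
D^b_\nu(a)=\sum_{e:\,a_e\ne b_e}\big(\nu_{e,a_e}^{-1}+\nu_{e,b_e}^{-1}\big),\qquad
T_\theta(\nu)=\max_{a\ne a^\star}\frac{D^{a^\star}_\nu(a)}{\Delta(a)^2},\qquad
T^\star_\theta=\min_\nu T_\theta(\nu).
$$

Every table entry occurs in some numerator. Hence $T_\theta(\nu)<\infty$ exactly when all $\nu_{e,x}$ are positive.

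**Definition 1.** A distribution is *$m$-sparse* if it has at most $m$ atoms, of arbitrary weights. An algorithm is *$m$-sparse* if it almost surely plays at most $m$ distinct joint actions, which it may choose adaptively and at random. Define

$$
T^{(m)}_\theta=\inf_{\nu\ m\text{-sparse}}T_\theta(\nu),\qquad
m_\theta(\varepsilon)=\min\{m:T^{(m)}_\theta\le(1+\varepsilon)T^\star_\theta\}.
$$

## 4 SAMPLE-COMPLEXITY LOWER BOUND

Without a sparsity constraint, the optimal limit of $\mathbb E_\theta[\tau]/\log(1/\delta)$ is $2\sigma^2T^\star_\theta$ (Vannella et al., 2023; Anonymous, 2026). The usual lower-bound proof works with expected counts. It cannot detect sparsity, because a random sparse allocation can have a dense mean. A pathwise change of measure avoids this problem.

**Theorem 2 (Sparse lower bound).** *Every family of $m$-sparse δ-PAC algorithms satisfies*

$$
\liminf_{\delta\downarrow0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\ge2\sigma^2T^{(m)}_\theta .
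$$

The proof is in App. A. Thus an algorithm that is asymptotically within $1+\varepsilon$ of optimal on θ must be allowed at least $m_\theta(\varepsilon)$ joint actions.

## 5 JUNCTION-TREE ROUNDING OF AN ALLOCATION

**Junction-tree setup.** Fix an elimination order $O$ of the primal graph, and number the agents so that $N$ is eliminated first and $1$ last. Let $P_i\subseteq[i-1]$ be the neighbors of $i$ when it is eliminated, fill-in included. Put $C_i=P_i\cup\{i\}$ and $w=\max_i|P_i|$. The treewidth is the least $w$ over all orders.

We use three standard facts (Wainwright and Jordan, 2008; Anonymous, 2026, Lemmas 13 and 16):

- Every scope lies in some $C_i$.
- If $P_i\ne\emptyset$, then $P_i\subseteq C_{\max P_i}$.
- The maximal sets $C_i$ are the bags of a JT, and the separator-consistent bag marginals $\mathcal M_O$ are exactly the bag marginals of allocations.

**Preventing accumulation.** The natural way to round is to assign each agent in proportion to its conditional law given the separator. Each bag then inherits its separator's error and adds its own, so the resulting bound grows with the depth of the tree.

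We instead couple the $m$ rounded actions with an *exact* sample from the target, and bound the probability of disagreement separately for each agent. At each bag we change the coupling while keeping these bounds, until the exact sample is determined by the action index for all but $\kappa$ indices. The new agent then copies the exact sample, so it inherits no error. The constants are

$$
\kappa=K^{w+1}+w,\qquad \Gamma=rK^r\kappa .
$$

**Theorem 3 (JT rounding).** *For every $\mu\in\mathcal M_O$ and $m\ge1$, there are joint actions $a^1,\dots,a^m$ whose empirical distribution $\nu$ satisfies*

$$
\|\nu_S-\mu_S\|_{\rm TV}\le |S|\,\kappa/m\qquad\text{for every set }S\text{ contained in a bag}.
$$

*They are computed deterministically by finding one vertex of each of $N$ polytopes, each in at most $mK^{w+1}$ variables.*

Mixing in a small uniform component makes the guarantee multiplicative.

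**Corollary 4 (Sparse near-optimal allocations).** *Let $m>\Gamma$ and $\gamma=\Gamma/m$. Rounding $(1-\gamma)\mu+\gamma\mu^0$ gives $\nu_{e,x}\ge(1-\gamma)\mu_{e,x}$ for all $e,x$. Consequently,*

$$
T^{(m)}_\theta\le\frac{T^\star_\theta}{1-\Gamma/m},\qquad m_\theta(\varepsilon)\le\lceil\Gamma(1+1/\varepsilon)\rceil .
$$

Both proofs are in App. B. For binary agents with pairwise factors on any tree, $\Gamma=40$.

## 6 JUNCTION-TREE ROUND-AND-STOP

The target must also be learned with few joint actions. Algorithm 1 therefore estimates the instance on a small covering set and commits to one rounded target.

**Covering set.** Color the agents in the order $1,\dots,N$ with $w+1$ colors, giving $i$ a color unused on $P_i$. Let $\mathcal A_0$ be the joint actions that are constant on each color class. Agents sharing a scope have different colors, so $\mathcal A_0$ observes every table entry. Its size is at most $K^{w+1}$.

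> **Algorithm 1** JT-RaS: Junction-Tree Round-and-Stop
>
> **Require:** $O$, $m>\Gamma$, δ. Set $L_\delta=\log(2/\delta)$ and $\zeta=L_\delta^{-1/8}$.
>
> 1. EXPLORE. Play each action of $\mathcal A_0$ exactly $\lceil\sqrt{L_\delta}\rceil$ times. Let $\hat\theta$ be the empirical tables and $\hat a$ their almost surely unique maximizer.
> 2. TARGET. Find $\mu\in\mathcal M_O$ with $T_{\hat\theta}(\mu)\le(1+\zeta)T^\star_{\hat\theta}$.
> 3. ROUND. Obtain $a^1,\dots,a^m$ and $\nu$ from Corollary 4.
> 4. VERIFY. Let $n$ be the least multiple of $m$ that is at least $\min\{2\sigma^2(1+\zeta)L_\delta T_{\hat\theta}(\nu),\,L_\delta^2\}$. Play each $a^s$ exactly $n/m$ times, and form $\tilde\theta$ from these rounds alone. Return $\hat a$ if it is the unique maximizer of $\tilde\theta$ and $n\ge2\sigma^2L_\delta T_{\tilde\theta}(\nu)$.
> 5. FALL BACK. For $i=1,2,\dots$, estimate the tables from $2^i$ fresh plays of each action of $\mathcal A_0$. Return the empirical best action once it leads all others by more than $2\rho\varrho_i$, where $\varrho_i^2=2^{1-i}\sigma^2\log(2^{i+2}\tilde A/\delta)$.

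Step 2 can use the quantized JT program of Anonymous (2026, Proposition 6 and App. D.5).

**Theorem 5 (Sparse near-optimality).** *JT-RaS is δ-PAC and $(m+K^{w+1})$-sparse. On every instance,*

$$
\limsup_{\delta\downarrow0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\le\frac{2\sigma^2T^\star_\theta}{1-\Gamma/m}.
$$

The proof is in App. C. It also shows that Step 5 is reached with vanishing probability. If repeated plays are consecutive, then with probability tending to one the network is reconfigured at most $m+K^{w+1}$ times.

## 7 NECESSITY OF BOUNDED WIDTH

**Theorem 6 (Hard instances).** *There is an absolute $c>0$ such that, for every $K\ge6$ and all sufficiently large $m$, there are instances with pairwise factors and the following properties.*

| | Primal graph | Lower bound on $T^{(m)}_\theta/T^\star_\theta-1$ |
|---|---|---|
| (a) | outerplanar, $O(m)$ agents | $c/m$ |
| (b) | planar, $O(m\log^4m)$ agents | $c/(\sqrt m\,\log^{7/2}m)$ |
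| (c) | treewidth $O(\log m)$ | $c/(\sqrt m\,\log^2m)$ |

Outerplanar graphs have treewidth at most two, so (a) shows that the rate in Corollary 4 is optimal. By (c), any bound $m_\theta(\varepsilon)\le C(w)/\varepsilon$ needs $C(w)=2^{\Omega(w)}$, even for pairwise factors. By (b), random sampling is optimal up to logarithms on planar networks of polynomial size.

**From gaps to hard constraints.** We cannot choose the optimal allocation directly, because it is determined by θ. The first step is to force it through the gaps.

A *triple system* has a vertex set $V$, split into *large* and *small* vertices, and a family $\mathcal F$ of triples covering $V$. Each triple has one large and two small vertices. The graph of the system joins vertices that share a triple. An assignment $x\in\{0,1\}^V$ *satisfies* a triple if exactly one of its three entries is $1$.

Put $\bar p_v=1/2$ for large vertices and $\bar p_v=1/4$ for small ones. A *target* is a distribution $\pi$ on assignments satisfying all triples, whose marginals $p_v=\pi(x_v=1)$ obey $|p_v-\bar p_v|\le\gamma_0$. The constant $\gamma_0$ is fixed in Lemma 7. For any distribution $\xi$ on $\{0,1\}^V$, let

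$$
d_v=\xi(x_v=1)-p_v,\quad b_F=\xi(F\text{ is violated}),\quad E_F=b_F+\sum_{v\in F}|d_v|,\quad E=\sum_{F\in\mathcal F}E_F .
$$

The *defect* of $\xi$ is $E/|\mathcal F|$.

**Lemma 7 (Forcing a target).** *There are absolute constants $\gamma_0\in(0,1/8]$ and $c_0>0$ with the following property. Fix $K\ge6$, a triple system and a target. If every $m$-sparse distribution has defect at least $\eta>0$, then some instance with pairwise factors on the graph of the system has $T^{(m)}_\theta\ge(1+c_0\eta)T^\star_\theta$.*

**The planar construction.** We place small circuits on a square grid. Adjacent circuits must hold the same binary word, and each circuit tests the word with its own random balanced function. Any fixed $m$-sparse distribution of words has bias of order at least $m^{-1/2}$ on an average test. An allocation may change its words from place to place to suit the tests, but every change violates a triple. In two dimensions, the gain from these changes exceeds their cost by at most a polylogarithmic factor. App. D proves Lemma 7 and Theorem 6.

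For a graph class $\mathcal G$, let $m_{\mathcal G}(\varepsilon,N)$ be the supremum of $m_\theta(\varepsilon)$ over instances with pairwise factors, at most $N$ agents and primal graph in $\mathcal G$. We allow $N=\infty$.

**Corollary 8 (Dichotomy).** *Fix $K\ge6$ and a minor-closed class $\mathcal G$, and let $\varepsilon$ be sufficiently small.*

1. *If $\mathcal G$ has bounded treewidth, then $m_{\mathcal G}(\varepsilon,\infty)=O(1/\varepsilon)$. This is tight if $\mathcal G$ contains all outerplanar graphs.*
2. *Otherwise, for every $N\ge\varepsilon^{-2}$,*
$$
\Omega\big(\varepsilon^{-2}/\log^7(1/\varepsilon)\big)\le m_{\mathcal G}(\varepsilon,N)\le O(\varepsilon^{-2}\log N).
$$

*Moreover, $m_{\mathcal G}(\varepsilon,\infty)$ is finite if and only if $\mathcal G$ is not the class of all graphs.*

The proof is in App. E.

## 8 CONCLUSION

Besides controlling computation, width controls how many configurations a learner must try. Bounded width allows $O(1/\varepsilon)$ of them on a network of any size, while planar networks can require nearly $\varepsilon^{-2}$. Our lower bounds leave open trees and the case $K\le5$. We also do not determine the logarithmic factors for planar graphs, or their rate when $N$ is unrestricted.

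## REFERENCES

Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

Anonymous. Best-arm identification in factored multi-agent bandits via junction trees. Submission to ICLR 2027, 2026.

E. Bargiacchi, T. Verstraeten, D. Roijers, A. Nowé, and H. van Hasselt. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. *ICML*, 2018.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

M. DeVos, G. Ding, B. Oporowski, D. Sanders, B. Reed, P. Seymour, and D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. *Journal of Combinatorial Theory B*, 2004.

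A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 1975.

M. Jourdan, M. Mutný, J. Kirschner, and A. Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. *ALT*, 2021.

Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*, 1994.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

W. McColl. Planar crossovers. *IEEE Transactions on Computers*, 1981.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

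F. Pukelsheim and S. Rieder. Efficient rounding of approximate designs. *Biometrika*, 1992.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

N. Robertson and P. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory B*, 1986.

L. Schulman. Sample spaces uniform on neighborhoods. *STOC*, 1992.

R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

F. Vannella, A. Proutiere, and J. Jeong. Best arm identification in multi-agent multi-armed bandits. *ICML*, 2023.

M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 2008.

# APPENDIX

## A PROOF OF THEOREM 2: SPARSE LOWER BOUND

Let $\mathrm{Alt}(\theta)$ be the instances whose unique optimum differs from $a^\star$, and put

$$
I(\nu,\lambda)=\frac1{2\sigma^2}\sum_{e,x}\nu_{e,x}\big(\theta_e(x)-\lambda_e(x)\big)^2 .
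$$

We use the known identity $\inf_{\lambda\in\mathrm{Alt}(\theta)}I(\nu,\lambda)=1/(2\sigma^2T_\theta(\nu))$, valid also when $T_\theta(\nu)=\infty$ (Vannella et al., 2023; Anonymous, 2026, eq. (117)).

Fix $0<T'<T''<T^{(m)}_\theta$. The $m$-sparse allocations form a compact set, covered by the open sets $\{\nu:I(\nu,\lambda)<1/(2\sigma^2T'')\}$. Choose a finite subcover, indexed by $\lambda^1,\dots,\lambda^J$.

Let $u=\log(1/\delta)$ and $n=\lfloor2\sigma^2T'u\rfloor$. After $t$ rounds with empirical allocation $\bar\nu_t$, the log-likelihood ratio of θ to $\lambda^j$ is

$$
\mathcal L^j_t=tI(\bar\nu_t,\lambda^j)+M^j_t .
$$

Under θ, $M^j$ is a martingale whose increments have uniformly bounded conditional variance. By Kolmogorov's maximal inequality, with probability $1-o(1)$ we have $M^j_t\le u^{2/3}$ for all $j$ and all $t\le\min(n,\tau)$.

On this event, if $\tau\le n$, then sparsity of $\bar\nu_\tau$ gives a $j$ with $\mathcal L^j_\tau\le z:=uT'/T''+u^{2/3}$. For each $j$, a change of measure gives

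$$
\mathbb P_\theta(\tau\le n,\ \text{output }a^\star,\ \mathcal L^j_\tau\le z)\le e^z\,\mathbb P_{\lambda^j}(\text{output }a^\star)\le e^z\delta=o(1).
$$

Hence $\mathbb P_\theta(\tau\le n)\le\delta+o(1)$, and $\mathbb E_\theta[\tau]\ge(1-o(1))n$. Let $T'\uparrow T^{(m)}_\theta$. ∎

## B PROOFS FOR JUNCTION-TREE ROUNDING

### B.1 Proof of Theorem 3

Regard μ as an allocation with the given bag marginals. For $i=1,\dots,N$ we choose the entries $a^1_i,\dots,a^m_i$, which are never changed afterwards. We also choose distributions $\pi^i_1,\dots,\pi^i_m$ on assignments $y$ to $C_i$ such that

$$
\frac1m\sum_{s=1}^m\pi^i_s=\mu_{C_i},\tag{1}
$$

$$
\sum_{s=1}^m\pi^i_s(y_l\ne a^s_l)\le\kappa\qquad(l\in C_i).\tag{2}
$$

Suppose this has been done for all agents before $i$. Let $\mathcal P_i$ be the polytope of $m$-tuples of distributions that satisfy (1), and satisfy (2) for $l\in P_i$.

**Step 1: the polytope is nonempty.** If $P_i=\emptyset$, take $m$ copies of $\mu_{C_i}$. Otherwise let $p=\max P_i$, so that $P_i\subseteq C_p$. Marginalize each $\pi^p_s$ to $P_i$, and extend it to $C_i$ by the conditional law of $y_i$ given $y_{P_i}$ under μ.

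By (1) at $p$, the marginals average to $\mu_{P_i}$. Thus the conditional law is defined wherever it is needed, and the extensions satisfy (1). For $l\in P_i$, the sum in (2) has the same value as at $p$.

**Step 2: a vertex is almost integral.** Let $(\pi^i_s)_s$ be a vertex of $\mathcal P_i$. Apart from nonnegativity, the polytope has $m$ normalizations, at most $K^{w+1}$ equations (1), and at most $w$ inequalities (2). A vertex therefore has at most $m+\kappa$ positive coordinates. Every $\pi^i_s$ has at least one, so at most κ of these distributions are not point masses.

**Step 3: assigning the agent.** For each $s$, take any $y$ in the support of $\pi^i_s$ and set $a^s_i=y_i$. For $l=i$, a point mass contributes zero to (2), and every other term is at most one. This completes the induction.

Finally, let $S\subseteq C_i$. Draw $s$ uniformly and then $y\sim\pi^i_s$. Then $a^s\sim\nu$, and $y\sim\mu_{C_i}$ by (1). By (2) and a union bound, $\mathbb P(y_S\ne a^s_S)\le|S|\kappa/m$. This coupling bounds the total variation. ∎

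### B.2 Proof of Corollary 4

Theorem 3 gives

$$
\nu_{e,x}\ge(1-\gamma)\mu_{e,x}+\gamma K^{-r}-r\kappa/m=(1-\gamma)\mu_{e,x}.
$$

Hence $T_\vartheta(\nu)\le T_\vartheta(\mu)/(1-\gamma)$ for every instance $\vartheta$. Take μ optimal for θ, and note that $m\ge\Gamma(1+1/\varepsilon)$ implies $1/(1-\gamma)\le1+\varepsilon$. ∎

## C PROOF OF THEOREM 5: CORRECTNESS AND SAMPLE COMPLEXITY

The algorithm plays only actions in $\mathcal A_0\cup\{a^1,\dots,a^m\}$, which proves sparsity. Since $T_{\hat\theta}(\nu)<\infty$, every $\nu_{e,x}$ is at least $1/m$. In particular, $\tilde\theta$ is well defined.

**Correctness.** Condition on Step 1 and suppose $\hat a\ne a^\star$. Then $\tilde\theta(\hat a)-\tilde\theta(a^\star)$ is Gaussian with negative mean and variance $v=\sigma^2D^{\hat a}_\nu(a^\star)/n$. Step 4 accepts only if this variable is at least $\sqrt{2vL_\delta}$. That has probability at most $e^{-L_\delta}=\delta/2$.

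In epoch $i$ of Step 5, some estimate errs by more than $\varrho_i$ with probability at most $2\tilde A\exp(-2^i\varrho_i^2/(2\sigma^2))=\delta2^{-i-1}$. If none does, the epoch cannot return a wrong action. These probabilities sum to $\delta/2$.

An accurate epoch stops whenever $4\rho\varrho_i<\Delta_{\min}$. This holds for all $i\ge i_0$, where $2^{i_0}=O_\theta(L_\delta)$. Epochs are independent, double in length, and are inaccurate with probability at most $1/8$. So Step 5, if reached, has expected length $O_\theta(L_\delta)$. In particular, $\tau<\infty$ almost surely.

**Sample complexity.** Let $\delta\downarrow0$ with θ and $m$ fixed. Call $\vartheta$ *close* if $\|\vartheta-\theta\|_\infty\le L_\delta^{-1/6}$. Its gaps then differ from those of θ by factors $1+O(L_\delta^{-1/6})$. For small δ it therefore has maximizer $a^\star$, and $T_\vartheta(\cdot)=(1+O(L_\delta^{-1/6}))T_\theta(\cdot)$ uniformly over allocations.

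The estimate $\hat\theta$ is close except with probability at most $2\tilde A\exp(-L_\delta^{1/6}/(2\sigma^2))$. When it is close, App. B.2 gives

$$
\tfrac12T^\star_\theta\le T_{\hat\theta}(\nu)\le(1+o(1))\frac{T^\star_\theta}{1-\Gamma/m}.
$$

The cap $L_\delta^2$ is then inactive, and each entry is observed $\Omega(L_\delta)$ times in Step 4. So $\tilde\theta$ is also close, except with probability $o(L_\delta^{-2})$. When both are close, $T_{\tilde\theta}(\nu)\le(1+\zeta)T_{\hat\theta}(\nu)$ for small δ, and Step 4 accepts.

Step 1 costs $O(\sqrt{L_\delta})$. The exceptional events have probability $o(L_\delta^{-2})$ and conditional expected cost $O(L_\delta^2)$. Adding the bound on $n$ proves the claim. ∎

## D PROOFS FOR THE HARD INSTANCES

All implicit constants in this appendix are absolute.

### D.1 Proof of Lemma 7: forcing a target

**Step 1: the instance.** The agents are the vertices, and each pair within each triple receives a factor. The sum $\sum_{u\sim v}$ ranges over triples $F\ni v$ and vertices $u\in F\setminus\{v\}$. Inside it, $u'$ denotes the third vertex of $F$. Let $n_v$ count the triples containing $v$, and set

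$$
c_v=\sum_{u\sim v}\Big(\frac5{p_v}+\frac1{p_{u'}}\Big)=O(n_v).
$$

For a large $B$, let $g_v(0)=0$, $g_v(i)=\sqrt{c_v}$ for $1\le i\le5$, and $g_v(i)=B$ for $i>5$. Define

$$
\theta(a)=-\sum_vg_v(a_v)-B\cdot\#\{\text{factors whose two agents are both nonzero}\}.
$$

Each $g_v$ is absorbed into one factor containing $v$. The unique optimum is $a^\star=0$.

**Step 2: an upper bound on $T^\star_\theta$.** Let μ draw $x\sim\pi$, give each agent with $x_v=1$ a uniform action in $\{1,\dots,5\}$, and give the others $0$. A competitor that pays no penalty $B$ has

$$
D^0_\mu(a)=\sum_{v:\,a_v\ne0}c_v\le\Big(\sum_{v:\,a_v\ne0}\sqrt{c_v}\Big)^2=\Delta(a)^2 .
$$

Given $\zeta>0$, use the allocation $(\mu+\zeta\mu^0)/(1+\zeta)$. These competitors now have ratio at most $1+\zeta$. Every other competitor has gap at least $B$ and a finite numerator independent of $B$. So $T^\star_\theta\le1+\zeta$ for large $B$.

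**Step 3: linearization.** Let $T_\theta(\nu)\le1+\epsilon$ with $\epsilon\ge0$. Let $\xi$ be the law of $(\mathbf 1\{a_v\ne0\})_v$ under $\nu$. Put $\alpha_{vu}=\xi(x_v=1,x_u=0)$ and $\beta_{vu}=\xi(x_v=x_u=0)$.

Average the constraints of the five competitors that move only $v$, to an action in $\{1,\dots,5\}$. Convexity of $1/z$ gives

$$
\sum_{u\sim v}\Big(\frac5{\alpha_{vu}}+\frac1{\beta_{vu}}\Big)\le(1+\epsilon)c_v.\tag{3}
$$

When $F$ is satisfied, exactly one of its entries is $1$. Therefore

$$
\alpha_{vu}-p_v=d_v+O(b_F),\qquad\beta_{vu}-p_{u'}=d_{u'}+O(b_F),\qquad\sum_{v\in F}d_v=O(b_F).\tag{4}
$$

Apply $1/z\ge1/p-(z-p)/p^2$ to (3), and then replace each coefficient $p^{-2}$ by $\bar p^{-2}$. By (4), each replacement costs $O(\gamma_0E_F)$. Thus, for an absolute $C$,

$$
G_v:=\sum_{u\sim v}\Big(\frac{5(\alpha_{vu}-p_v)}{\bar p_v^2}+\frac{\beta_{vu}-p_{u'}}{\bar p_{u'}^2}\Big)\ge-R_v,\qquad R_v=C\sum_{F\ni v}(\epsilon+\gamma_0E_F).\tag{5}
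$$

Write $R=\sum_vR_v=3C(\epsilon|\mathcal F|+\gamma_0E)$.

**Step 4: violations are rare.** Give weight $\lambda_v=7$ to large vertices and $\lambda_v=1$ to small ones. Then $\sum_v\lambda_vG_v=\sum_F(\mathbb E_\xi H_F-\mathbb E_\pi H_F)$, where

$$
H_F(x)=\sum_{v\in F}\ \sum_{u\in F\setminus\{v\}}\lambda_v\Big(\frac{5x_v(1-x_u)}{\bar p_v^2}+\frac{(1-x_v)(1-x_u)}{\bar p_{u'}^2}\Big).
$$

Direct evaluation gives the following values.

| Entries equal to 1 | large only | one small only | none | large and one small | both small | all |
|---|---|---|---|---|---|---|
| $H_F$ | 288 | 288 | 264 | 220 | 160 | 0 |

Hence $-7R\le\sum_v\lambda_vG_v\le-24\sum_Fb_F$, and so $\sum_Fb_F=O(R)$.

**Step 5: marginals are accurate.** Let $F^+$ be the large vertex of $F$. By (4), the contribution of $F$ to $G_v$ is

$$
24d_v+O(b_F)\quad(v\text{ large}),\qquad 144d_v-12d_{F^+}+O(b_F)\quad(v\text{ small}).
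$$

Write $d^-=\max(-d,0)$. For large $v$, (5) gives $24n_vd_v^-\le R_v+O(\sum_{F\ni v}b_F)$. Summing over large vertices yields $\sum_Fd^-_{F^+}=O(R)$. For small $v$, it gives

$$
144n_vd_v^-\le12\sum_{F\ni v}d^-_{F^+}+R_v+O\Big(\sum_{F\ni v}b_F\Big).
$$

Thus $\sum_vn_vd_v^-=O(R)$ over all vertices. Since $|d|=d+2d^-$, the last identity in (4) now gives

$$
E\le C'(\epsilon|\mathcal F|+\gamma_0E)
$$

for an absolute $C'$ that is valid for all $\gamma_0\le1/8$. Fix $\gamma_0=\min\{1/8,1/(2C')\}$. The defect of $\xi$ is then at most $2C'\epsilon$.

If $\nu$ is $m$-sparse, so is $\xi$. Hence $T^{(m)}_\theta\ge1+\eta/(2C')$, whatever the value of $B$. Taking ζ small proves the lemma with $c_0=1/(4C')$. ∎

### D.2 Proof of Theorem 6(a): a slowly growing interval

Let $M=6m$ and $\omega=\gamma_0/M$. Vertices are labeled by subsets of $[0,1)$, and the target records which subsets contain a uniform random point.

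The large vertices are $A_i=[0,1/2+i\omega)$ for $0\le i\le M$. For each step $i\in[M]$, split the complement of $A_i$ into equal halves $X_i,Y_i$. Let $X_i',Y_i'$ be their respective unions with $A_i\setminus A_{i-1}$. These four sets are small vertices, and the triples of step $i$ are

$$
\{A_i,X_i,Y_i\},\qquad\{A_{i-1},X_i',Y_i\},\qquad\{A_{i-1},X_i,Y_i'\}.
$$

Each triple partitions $[0,1)$, and all measures are within $\gamma_0$ of their nominal values. Each step forms a triangulated hexagon, and consecutive steps share one vertex. The graph is therefore outerplanar.

Fix an $m$-sparse $\xi$, and let $E_i$ be the sum of $E_F$ over step $i$. An atom *rises* at $i$ if $(x_{A_{i-1}},x_{A_i})=(0,1)$ and *falls* if this pair is $(1,0)$. A fall violates one of the three triples. The rising mass minus the falling mass equals $\omega+d_{A_i}-d_{A_{i-1}}$. Hence the rising mass is within $E_i$ of ω.

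Call step $i$ *good* if $E_i\le\omega/2$. At least $M-2E/\omega$ steps are good, so their rising masses sum to at least $M\omega/2-E$.

An atom that rises at a good step has weight at most $3\omega/2$. Each atom rises at most once more than it falls, and the falling masses sum to at most $E$. Therefore

$$
M\omega/2-E\le3m\omega/2+E .
$$

This gives $E\ge\gamma_0/8$. There are $18m$ triples, so the defect is at least $\gamma_0/(144m)$. Apply Lemma 7. ∎

### D.3 Auxiliary lemmas

Let $h=\lceil\log_2m\rceil$ and $k=2h+7$. A *test* is a linearly independent tuple $(y_0,s_1,y_1,\dots,s_h,y_h)$ of linear forms on $\mathbb F_2^k$. It defines

$$
f=y_0\oplus\bigoplus_{i=1}^hs_i(1\oplus y_i),\qquad\chi_f=(-1)^f .
$$

For a distribution $q$ on $\mathbb F_2^k$, write $\langle\chi_f,q\rangle=\sum_jq(j)\chi_f(j)$.

**Lemma 9 (Sparse distributions are biased).** *If $q$ is $m$-sparse and $f$ is a uniform random test, then $\mathbb E|\langle\chi_f,q\rangle|\ge1/(16\sqrt m)$.*

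*Proof.* First draw the $2h+1$ forms independently and uniformly. Then $f=y_0'\oplus\bigoplus_is_iy_i$, where $y_0'$ is a uniform form independent of the others. Put $S=\langle\chi_f,q\rangle$ and $v=\|q\|_2^2\ge1/m$. Averaging over $y_0'$ gives $\mathbb ES^2=v$.

In $\mathbb ES^4$, only quadruples of points with zero sum survive this averaging. Those with a repeated point consist of two equal pairs and contribute at most $3v^2$. Every other one is an affine plane with linearly independent directions $u,u'$. The sum of $s_iy_i$ over that plane is $s_i(u)y_i(u')\oplus s_i(u')y_i(u)$. These four bits are independent and uniform, so the corresponding sign has mean $1/4$. Thus $\mathbb ES^4\le3v^2+4^{-h}\le4v^2$.

The Paley–Zygmund inequality gives $\mathbb P(|S|\ge\sqrt v/2)\ge9/64$. The forms are linearly dependent with probability at most $2^{2h+1-k}=1/64$. Conditional on linear independence, the event therefore has probability at least $1/8$. ∎

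**Lemma 10 (Random tests on a grid).** *Let $L$ be the power of two in $[\sqrt m\log m,\,2\sqrt m\log m)$. For distributions $q=(q_p)_{p\in[L]^2}$ on $\mathbb F_2^k$, let $\nabla(q)$ be the sum of $\|q_p-q_{p'}\|_1$ over grid edges. There is an absolute $c_1>0$ such that, for large $m$, some tests $(f_p)$ have the following property. Whenever all $q_p$ are $m$-sparse,*

$$
\nabla(q)>\nabla_0:=\frac{c_1L^2}{\sqrt m\,\log^{3/2}m}\qquad\text{or}\qquad\sum_p|\langle\chi_{f_p},q_p\rangle|\ge\frac{L^2}{32\sqrt m}.
$$

*Proof.* Draw the tests independently and uniformly, and write $\chi_p=\chi_{f_p}$. Suprema below range over families of $m$-sparse distributions with $\nabla(q)\le\nabla_0$. Define

$$
Z=\sup_q\sum_p\big(\mathbb E|\langle\chi_p,q_p\rangle|-|\langle\chi_p,q_p\rangle|\big).
$$

By Lemma 9, it suffices to show $\mathbb EZ\le L^2/(32\sqrt m)$.

Let $\varsigma_p$ be independent uniform signs. The contraction inequality states that $\mathbb E\sup_t\sum_p\varsigma_p|t_p|\le\mathbb E\sup_t\sum_p\varsigma_pt_p$ for any bounded set of vectors $t$ (Ledoux and Talagrand, 1991, proof of Theorem 4.12). Symmetrization followed by contraction gives

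$$
\mathbb EZ\le2\,\mathbb E\sup_q\sum_p\langle\varsigma_p\chi_p,q_p\rangle.\tag{6}
$$

For a dyadic square $Q$ of side $\ell_Q$, let $\phi_Q=\sum_{p\in Q}\varsigma_p\chi_p$, and let $q_Q$ be the average of $q_p$ over $Q$. Each coordinate of $\phi_Q$ is a sum of $\ell_Q^2$ independent uniform signs. There are at most $2L^2$ squares and $2^k=O(m^2)$ coordinates. Hence $W=\max_Q\|\phi_Q\|_\infty/\ell_Q$ satisfies $\mathbb EW=O(\sqrt{\log m})$.

Let $Q_0$ be the whole grid and $\hat Q$ the dyadic parent of $Q$. Telescoping gives

$$
\sum_p\langle\varsigma_p\chi_p,q_p\rangle=\langle\phi_{Q_0},q_{Q_0}\rangle+\sum_{Q\ne Q_0}\langle\phi_Q,q_Q-q_{\hat Q}\rangle\le WL+W\sum_{Q\ne Q_0}\ell_Q\|q_Q-q_{\hat Q}\|_1.\tag{7}
$$

Consider a dyadic square $P$ of side $2\ell$, and let $\nabla_P$ be the part of $\nabla(q)$ on its internal edges. Join each ordered pair of its points by a horizontal path followed by a vertical one. Each edge is used at most $(2\ell)^3$ times. By convexity and the triangle inequality,

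$$
\sum_{Q:\,\hat Q=P}\ell^2\|q_Q-q_P\|_1\le\sum_{p\in P}\|q_p-q_P\|_1\le\frac1{(2\ell)^2}\sum_{p,p'\in P}\|q_p-q_{p'}\|_1\le2\ell\,\nabla_P .
$$

So each of the $\log_2L$ scales contributes at most $2\nabla_0$ to the last sum in (7). With (6),

$$
\mathbb EZ\le O(\sqrt{\log m})\,(L+2\nabla_0\log_2L)=O\big(\log^{-1/2}m+c_1\big)\frac{L^2}{\sqrt m}.
$$

Take $c_1$ small and $m$ large. ∎

### D.4 Planar circuits of triples

A *wire* is a large vertex $v$, and it carries the bit $1-x_v$. We name wires by their bits and write $\bar b=1-b$. A small vertex $[g]$ has intended entry $g$.

**XOR gadget.** Given wires $b,c$, add small vertices $[bc],[b\bar c],[\bar bc]$, a wire $z$, and the triples

$$
\{b,[bc],[b\bar c]\},\qquad\{c,[bc],[\bar bc]\},\qquad\{z,[b\bar c],[\bar bc]\}.
$$

Any two of the small vertices share a triple, so a satisfying assignment sets at most one of them to $1$. The four possibilities correspond to the four values of $(b,c)$. In each, the small vertices have their intended entries and $z=b\oplus c$.

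**Selector gadget.** Given wires $b,s,c$, attach XOR gadgets to $(b,s)$ and $(s,c)$. Add a wire $z$ and the triple $\{z,[b\bar s],[s\bar c]\}$. The two products are never both $1$, so every input has exactly one satisfying extension. It has $z=b\bar s+s\bar c$.

**Circuits.** A circuit starts with a row of $k$ input wires carrying $j\in\mathbb F_2^k$. It may repeatedly:

- drop a wire from the row, or list it twice in adjacent positions;
- attach an XOR gadget to two adjacent wires and replace either of them by its output;
- attach a selector to three adjacent wires and replace all three by its output.

We require that the two inputs of every XOR gadget be independent uniform bits when $j$ is uniform. Then every large vertex has marginal $1/2$ and every small vertex has marginal $1/4$, so uniform $j$ defines a target. By induction, an assignment that satisfies every triple has all the values intended for its input word.

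Every circuit can be drawn in the plane with its current wires reachable from above, in their row order, by noncrossing curves. Indeed, the XOR gadget is the hexagon $b,[b\bar c],z,[\bar bc],c,[bc]$ with three noncrossing chords. Draw it between the curves of $b$ and $c$, with its first five vertices facing upward. In a selector, $[b\bar s]$ and $[s\bar c]$ both face upward, so the last triangle can be drawn above them. It covers only vertices that are no longer needed.

**Linear maps.** Three XOR gadgets swap two adjacent independent bits:

$$
(b,c)\to(b,b\oplus c)\to(c,b\oplus c)\to(c,b).
$$

Any invertible linear map on $k$ jointly uniform wires takes $O(k^2)$ gadgets. To see this, perform Gauss–Jordan elimination, moving each pivot row past the others by adjacent swaps. Every step is invertible, so the wires stay jointly uniform.

**Test circuits.** To compute a test $f$, first apply an invertible map that puts $y_0,s_1,y_1,\dots,s_h,y_h$ on the first $2h+1$ wires. Then repeat the following $h$ times: map the first three wires $(b,s,y)$ linearly to $(b,s,b\oplus y)$ and apply a selector. Its output is $b\oplus s\bar y$, so the remaining wires stay jointly uniform. The last output $o$ carries $f(j)$, and the circuit has $O(k^2)$ triples.

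Suppose a circuit $\mathcal C$ computing $f$ is part of a triple system with the uniform target. Let $q$ be the law of its input word under $\xi$, and $E_{\mathcal C}$ the sum of $E_F$ over its triples. Unless one of these triples is violated, $\chi_f(j)=2x_o-1$. Since $\mathbb E_\xi(2x_o-1)=2d_o$,

$$
|\langle\chi_f,q\rangle|\le2E_{\mathcal C}.\tag{8}
$$

### D.5 Proof of Theorem 6(b): the planar instance

Take $L$ and $(f_p)$ from Lemma 10. Build a circuit, called a *cell*, for each $p\in[L]^2$.

List each input wire five times, and sort the $5k$ wires into five consecutive bundles, each containing every coordinate once. Any prescribed order within the bundles can be reached with $O(k^2)$ adjacent swaps. Copies of one coordinate keep their relative order, so every swap acts on independent bits. Feed one bundle into the test circuit for $f_p$. The other four are the cell's *ports*.

Draw the cells in disjoint discs at the grid points, with one port facing each direction. Choose the orders so that facing ports match. Join corresponding wires by noncrossing curves and contract the curves. This identifies only large vertices that carry the same coordinate of $j$. The result is a planar triple system with

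$$
O(L^2k^2)=O(m\log^4m)
$$

vertices and triples. Its target gives every cell the same uniform word.

Let $\xi$ be $m$-sparse. Let $q_p$ be the law of the input word of cell $p$, which is also $m$-sparse. Let $E_p$ be the sum of $E_F$ over that cell, so that $E=\sum_pE_p$.

Two adjacent cells have the same input word unless a triple in one of them is violated. Hence $\|q_p-q_{p'}\|_1\le2(E_p+E_{p'})$ on grid edges. Together with (8), this gives

$$
\nabla(q)\le8E,\qquad\sum_p|\langle\chi_{f_p},q_p\rangle|\le2E .
$$

In either case of Lemma 10, $E=\Omega(L^2m^{-1/2}\log^{-3/2}m)$. Dividing by $|\mathcal F|=O(L^2\log^2m)$ gives defect $\Omega(m^{-1/2}\log^{-7/2}m)$. Apply Lemma 7. ∎

### D.6 Proof of Theorem 6(c): logarithmic width

Attach one test circuit for each of the $J$ possible tests to the same $k$ input wires, and use the uniform target. For an $m$-sparse $\xi$, summing (8) and using Lemma 9 gives $2E\ge J/(16\sqrt m)$. There are $O(Jk^2)$ triples, so the defect is $\Omega(m^{-1/2}\log^{-2}m)$.

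Each circuit has a path decomposition with one bag per operation. That bag contains the input wires, the current wires and the vertices of the current gadget. Join these paths to a common bag of input wires. This is a tree decomposition of width $2k+O(1)=O(\log m)$. Apply Lemma 7. ∎

## E PROOF OF COROLLARY 8: THE DICHOTOMY

**Bounded treewidth.** Apply Corollary 4 with an order of minimum width. Tightness follows from Theorem 6(a).

**Unbounded treewidth.** Every minor-closed class that omits a planar graph has bounded treewidth (Robertson and Seymour, 1986). So $\mathcal G$ contains all planar graphs. Apply Theorem 6(b) with $m=\lfloor c'\varepsilon^{-2}/\log^7(1/\varepsilon)\rfloor$ and $c'$ small. The relative loss exceeds ε, and for small ε the instance has at most $\varepsilon^{-2}$ agents.

For the upper bound, let μ be optimal and $\gamma=\varepsilon/(1+\varepsilon)$. Draw $m$ independent actions from $(1-\gamma)\mu+\gamma\mu^0$. By Hoeffding's inequality, their empirical distribution has $\nu_{e,x}\ge(1-\gamma)\mu_{e,x}$ for all $e,x$, except with probability at most $K^2N^2\exp(-2m\gamma^2/K^4)$. This is below one for some $m=O(\varepsilon^{-2}\log N)$.

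**Finiteness.** DeVos et al. (2004) prove the following. For every graph $H$ and $J\ge2$, there is $w(H,J)$ such that the edges of any $H$-minor-free graph split into $J$ parts, any $J-1$ of which form a graph of treewidth at most $w(H,J)$.

Suppose $\mathcal G$ omits $H$, and let μ be optimal. For each part, apply the rounding of Corollary 4 to μ on the graph without that part, with $\gamma=1/J$. Average the $J$ results. Each edge is omitted once, so $\nu_{e,x}\ge(1-1/J)^2\mu_{e,x}$ for all $e,x$. The support size is bounded in terms of $K$, $H$ and $J$ alone. Choose $J$ with $(1-1/J)^{-2}\le1+\varepsilon$.

Conversely, consider the complete graph on $N>K^m$ agents. Among any $m$ joint actions, some two agents always act identically. Their common factor never takes the configuration $(0,1)$, so $T^{(m)}_\theta=\infty$. ∎
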